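# Limits of Riemannian Distance as a Measure of Progress in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krakowski, Mahony, Williamson and Warmuth proposed analysing online algorithms with Riemannian distances in place of Bregman divergences. We determine, to within a constant factor, what such an analysis can deliver for noise-free linear regression with a convex parameter set and instances from a norm ball. Suppose that an algorithm has finite loss from warm starts and never increases its distance, in some smooth Riemannian metric, to any parameter that fits the current example. Then, from every start, its worst-case cumulative loss is at least $1/48$ of the Widrow-Hoff bound with the best fixed preconditioner. Flat metrics already come arbitrarily close to that bound. On the simplex in $\mathbb R^n$ and on $n\times n$ density matrices, with instances of maximum or spectral norm at most one, such algorithms lose at least $(n-2)/48$, whereas exponentiated gradient loses at most $2\ln n$. Geodesic steps are not the cause: we give a geodesic update on the simplex that loses at most $4\ln n$.

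## 1 Introduction

Loss bounds for online regression are usually proved one trial at a time. One shows that the loss of the algorithm is paid for by a decrease in some measure of its separation from the target. The squared Euclidean distance serves this purpose for the Widrow-Hoff algorithm [2]. The relative entropy serves for exponentiated gradient (EG) and its matrix version [3,4], and gives bounds that grow only logarithmically with the dimension.

Krakowski, Mahony, Williamson and Warmuth [1] suggested stepping along geodesics and measuring progress by Riemannian distance. They carried this out on the sphere. Their Lemma 7 shows that the update does not move away from any parameter, within distance $\pi/2$, that fits the current example. Their Lemma 9 bounds the cumulative loss from a warm start. They hoped that other metrics would improve the algorithms and analyses known for the simplex and for semidefinite matrices.

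Existing lower bounds do not decide whether this is possible. The classical ones assume that the parameter stays in the span of the instances, that the algorithm is rotation invariant [3,5], or that it uses a Euclidean preconditioner [6]. Lower bounds for geodesically convex optimisation fix the manifold [7], whereas here the learner chooses the metric. Barakat *et al.* [8] construct one geometry in which gradient descent has linear regret. It has also been observed numerically that Fisher-Rao geodesic steps can increase the Hellinger distance to a solution [9].

In this paper we treat all smooth metrics and all algorithms at once. We ask that the algorithm never move away from a parameter that fits the current example, and that it have finite loss from warm starts. It may be discontinuous and have unlimited memory. We show that, for any bounded convex set of targets and any norm ball of instances, no such algorithm improves on the best Widrow-Hoff bound by more than a factor of 48 (Theorem 8).

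Section 4 reduces the problem to constant curvature by means of Beltrami's theorem. Section 5 contains the main argument, an adversary that makes the algorithm alternate between two nearly parallel lines. The slowness of alternating projections in that situation is classical, *cf.* [10]. What we need is a version for every algorithm with the two properties above, with a constant independent of the curvature and the start. Section 6 applies the result to the simplex and gives the geodesic update with logarithmic loss.

## 2 Preliminaries and Notation

A learning problem has the following components.

- **Parameter set.** An open convex set $\mathbf M\subseteq\mathbb R^d$, $d\ge2$, with a smooth Riemannian metric $g$ and its distance $\operatorname{dist}$. The metric need not be complete.
- **Target set.** A bounded convex set $K\subseteq\mathbf M$ with more than one point.
- **Input space.** The closed unit ball $\Omega$ of some norm on $\mathbb R^d$.
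- **Loss.** An example $(x_t,y_t)\in\Omega\times\mathbb R$ has loss $\mathcal L_t(p)=(\langle p,x_t\rangle-y_t)^2$ and *solution set* $S_t=\{p\in\mathbf M:\mathcal L_t(p)=0\}$.

A parameter set such as the open simplex is regarded as an open subset of its affine hull, on which the instances act by restriction.

All sequences of examples are noise-free: they are *consistent* with some $p_\star\in\mathbf M$, meaning that $p_\star\in S_t$ for all $t$. An *algorithm* $\mathfrak A$ is any deterministic rule that computes $p_t\in\mathbf M$ from an arbitrary start $p_0\in\mathbf M$ and the first $t$ examples. Its worst-case loss is

$$V(\mathfrak A,p_0)=\sup\sum_t\mathcal L_t(p_t),$$

where the supremum is over sequences consistent with some $p_\star\in K$.

**Definition 1.** *An algorithm is* monotone *if, in every trial,*

$$\operatorname{dist}(p_{t+1},u)\le\operatorname{dist}(p_t,u)\quad\text{for all }u\in S_t.$$

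*It is* locally convergent *if every point of $\mathbf M$ has a neighbourhood $U$ such that the cumulative loss is finite whenever $p_0\in U$ and the sequence is consistent with some $p_\star\in U$.*

The first property is known as Fejér monotonicity [10]. Both follow from the usual form of a trial-by-trial analysis, namely an inequality

$$c_1\mathcal L_t(p_t)-c_2\mathcal L_t(u)\le\Phi(\operatorname{dist}(p_t,u))-\Phi(\operatorname{dist}(p_{t+1},u))\quad\text{for all }u\in\mathbf M,\tag{1}$$

where $c_1>0$ and $\Phi\colon[0,\infty)\to\mathbb R$ is strictly increasing.

Call a norm $N$ *admissible* if it comes from an inner product and $|\langle w,x\rangle|\le N(w)$ for all $w\in\mathbb R^d$ and $x\in\Omega$. Our benchmark is

$$W=\inf_{N\text{ admissible}}\ \inf_{c\in K}\ \sup_{u\in K}N(u-c)^2.$$

This is the noise-free Widrow-Hoff bound [2], optimised over the preconditioner and the start. An affine change of parameters, with the matching change of instances and labels, alters neither $V$ nor $W$.

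## 3 Two Monotone Algorithms

Both examples use the same rule. Let $q_t$ be the point nearest to $p_t$ in the closure of $S_t$, and move a fraction $k\in(0,1)$ of the way to $q_t$ along the geodesic. This is the explicit update of [1],

$$p_{t+1}=\operatorname{Exp}_{p_t}\bigl(-\eta\operatorname{grad}F_t(p_t)\bigr),\tag{2}$$

with $k=2\eta$ and with the loss $F_t(p)=\operatorname{dist}(p,S_t)^2$ recommended in [1, Section 4].

### 3.1 A Flat Metric

Let the metric be given by an admissible norm $N$. For $u\in S_t$, the angle at $q_t$ between $p_t$ and $u$ is at least $\pi/2$. Hence

$$N(p_t-u)^2-N(p_{t+1}-u)^2\ge k(2-k)\,N(p_t-q_t)^2\ge k(2-k)\,\mathcal L_t(p_t).$$

The algorithm is therefore monotone and locally convergent. Suitable choices of $N$, $p_0$ and $k$ bring its worst-case loss below any number greater than $W$.

### 3.2 A Spherical Metric

The central projection $w\mapsto(1,w)/\sqrt{1+|w|^2}$ maps the solution set of $(x,y)$ into the great sphere orthogonal to $(-y,x)$. Thus the scale invariant problem of [1], on a hemisphere, has the solution sets of linear regression with a curved metric.

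Suppose that $\mathbf M$ is bounded and has spherical diameter at most $\pi/2$. For $u\in S_t$, put $\delta=\operatorname{dist}(p_t,q_t)$ and $b=\operatorname{dist}(q_t,u)$, and let $\gamma\ge\pi/2$ be the angle at $q_t$. Then

$$\cos\operatorname{dist}(p_t,u)=\cos\delta\cos b+\sin\delta\sin b\cos\gamma.$$

The update replaces $\delta$ by $(1-k)\delta$, which does not decrease either term. From a warm start the first term increases by at least a constant multiple of $\delta^2$, and $\mathcal L_t(p_t)=O(\delta^2)$. So this algorithm is also monotone and locally convergent.

## 4 Metrics that Admit Monotone Algorithms

We first show that very few geometries are possible.

**Lemma 2.** *If a monotone, locally convergent algorithm exists, then every geodesic of $g$ lies in a straight line.*

*Proof.* Take a geodesic arc from $a$ to $b$ inside a neighbourhood $U$ as in Definition 1, shorter than the injectivity radii at $a$ and $b$. Suppose that a point $p$ of the arc is off the line through $a$ and $b$. Choose $x\in\Omega$ and $y$ with $\langle a,x\rangle=\langle b,x\rangle=y\ne\langle p,x\rangle$. Start the algorithm at $p$ and repeat the example $(x,y)$.

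The arc is the unique shortest path from $a$ to $b$. So $p$ is the only point that is at least as close as $p$ to both $a$ and $b$. A monotone algorithm therefore stays at $p$ and has infinite loss, a contradiction. Hence all short geodesic arcs are straight, and the claim follows. $\square$

For $\kappa\in\{1,0,-1\}$, let $\mathbf M_\kappa$ be the component containing $(1,0)$ of

$$\{(h,\xi)\in\mathbb R\times\mathbb R^d: h^2+\kappa|\xi|^2=1\},$$

with the metric $\kappa\,dh^2+|d\xi|^2$. These are the sphere, Euclidean space and hyperbolic space. Their geodesics lie in planes through the origin. Their isometries act transitively, by linear maps preserving $h^2+\kappa|\xi|^2$. We use the following classical result.

**Theorem 3 (Beltrami [11,12]).** *Suppose that every geodesic of $g$ lies in a straight line. After multiplying $g$ by a constant, there are $\kappa\in\{1,0,-1\}$ and an injective affine map $T=(\ell,B)\colon\mathbb R^d\to\mathbb R\times\mathbb R^d$ without zeros such that $Q=\ell^2+\kappa|B|^2$ is positive on $\mathbf M$ and $\iota=T/\sqrt Q$ embeds $\mathbf M$ isometrically in $\mathbf M_\kappa$.*

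The image of $T$ lies in an open half-space. Segments of $\mathbf M$ are therefore mapped to shortest arcs, of length less than $\pi$ if $\kappa=1$, and $\iota$ preserves distances.

Given $o\in\mathbf M$, we may compose $T$ with an isometry and rescale it so that $T(o)=(1,0)$. This replaces $Q$ by $Q/Q(o)$. The map $B$ is then invertible, since otherwise $T$ would have a zero or fail to be injective. Taking $B$ as the new coordinate gives

$$o=0,\qquad T(w)=(1+\langle\beta,w\rangle,\ w),\qquad Q(0)=1,$$

for some $\beta\in\mathbb R^d$. We call these *coordinates adapted to $o$*, and write $|\cdot|$ for their Euclidean norm.

Let $\operatorname{sn}r$ denote $\sin r$, $r$ or $\sinh r$ according as $\kappa$ is $1$, $0$ or $-1$, and put $\operatorname{md}r=\int_0^r\operatorname{sn}$. If two sides of a triangle have lengths $R\ge r$ and enclose the angle $\phi$, then the law of cosines gives the third side $c$ by

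$$\operatorname{md}c=\operatorname{md}(R-r)+(1-\cos\phi)\operatorname{sn}R\,\operatorname{sn}r.\tag{3}$$

**Lemma 4.** *In adapted coordinates, let $e$ and $z$ be orthogonal unit vectors, and let $w,w'\in\mathbf M\cap\mathbb Re$. Then*

$$\operatorname{sn}\operatorname{dist}(w,w')=\frac{|w-w'|}{\sqrt{Q(w)Q(w')}}.\tag{4}$$

*At $w$, the vector $e$ has $g$-length $1/Q(w)$, and its $g$-angle with $e+\epsilon z$ is $\epsilon\sqrt{Q(w)}+O(\epsilon^2)$ as $\epsilon\downarrow0$.*

*Proof.* Write $w=\alpha e$ and $w'=\alpha'e$. By the subtraction formula for $\operatorname{sn}$, the left side of (4) equals $|\alpha\ell(w')-\alpha'\ell(w)|/\sqrt{Q(w)Q(w')}$. The numerator is $|\alpha-\alpha'|$. Letting $w'\to w$ gives the length of $e$.

The vector $d\iota_w(z)$ is the sum of $(0,z)/\sqrt{Q(w)}$ and a tangent vector in the plane $\mathbb R\times\mathbb Re$. The first summand is orthogonal to $d\iota_w(e)$ and the second is parallel to it. So the tangent of the angle is $\epsilon Q(w)^{-1/2}/(Q(w)^{-1}+O(\epsilon))$. $\square$

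One might try to escape Theorem 3 by using a distance such as that of $\ell_1$. By a *Finsler metric* we mean a family of norms $\|\cdot\|_p$ such that $\|v\|_p$ is smooth in $p$ for each $v$. It defines a distance through lengths of curves, so Definition 1 still applies.

**Proposition 5.** *Let $d\ge3$. A Finsler metric that admits a monotone, locally convergent algorithm is a smooth Riemannian metric.*

*Proof.* Fix $p\in\mathbf M$, a linear hyperplane $H$ and a vector $b\notin H$. For small $\epsilon>0$, start at $p+\epsilon b$ and repeat an example with solution set $(p+H)\cap\mathbf M$. The iterates stay within $O(\epsilon)$ of $p$ and their losses tend to zero. They therefore accumulate at some $p+\epsilon h_\epsilon$, with $h_\epsilon\in H$ bounded as $\epsilon\to0$.

For each $h\in H$ and all small $\epsilon$, monotonicity gives

$$\operatorname{dist}(p+\epsilon h_\epsilon,\,p+\epsilon h)\le\operatorname{dist}(p+\epsilon b,\,p+\epsilon h).$$

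Divide by $\epsilon$ and pass to a subsequence along which $h_\epsilon\to h_0$. Then $\|h_0-h\|_p\le\|b-h\|_p$ for all $h\in H$. So the linear projection onto $H$ that sends $b$ to $h_0$ has norm one. In dimension at least three, a norm with such a projection onto every hyperplane comes from an inner product [13,14]. Smoothness follows by polarisation. $\square$

## 5 Analysis

The spherical and hyperbolic metrics left by Theorem 3 can vary by arbitrarily large factors across $K$, so they cannot simply be replaced by a flat one. We show instead that along a line through $o$, curvature affects the loss we can force only through the factor $1/Q$. We then place $o$ where $Q$ is nearly largest.

In the next two lemmas $\mathfrak A$ is monotone and locally convergent, $V=V(\mathfrak A,p_0)$ is finite, and the coordinates are adapted to a point $o\in K$.

### 5.1 Driving the Algorithm to a Line

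**Lemma 6.** *Let $u\in K$ be consistent with the examples presented so far, let $\Lambda$ be a line through $u$, and let $\tau>0$. There are finitely many further examples, each with $\Lambda\cap\mathbf M\subseteq S_t$, after which the current parameter $p$ satisfies*

$$\operatorname{dist}(p,q)\le\tau\quad\text{and}\quad|p-q|\le\tau(1+|q|)$$

*for some $q\in\Lambda\cap\mathbf M$.*

We refer to this as *driving the algorithm to $\Lambda$ with accuracy $\tau$*, and call $q$ the *landing point*.

*Proof.* Choose $\varrho>0$ so that the closed Euclidean balls of radius $\varrho$ about $u$ and $0$ lie in $\mathbf M$ and $\Omega$ respectively. If $p_t\in\Lambda$ we are done. Otherwise write $p_t=\bar p_t+\delta_t\nu_t$, where $\bar p_t\in\Lambda$, $\delta_t>0$ and $\nu_t$ is a unit normal to $\Lambda$. Present the instance $\varrho\nu_t$, labelled by $u$. Its solution set contains $\Lambda\cap\mathbf M$ and the loss is $\varrho^2\delta_t^2$. Since $V$ is finite, $\delta_t\to0$.

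The point

$$q_t=\frac{\varrho\,p_t+\delta_t(u-\varrho\nu_t)}{\varrho+\delta_t}=\frac{\varrho\,\bar p_t+\delta_tu}{\varrho+\delta_t}$$

lies in both $\mathbf M$ and $\Lambda$, and $|p_t-q_t|\le\delta_t(1+|q_t-u|/\varrho)$. This gives the second inequality for large $t$.

As $T$ is injective and has no zeros, $|T(w)|$ is at least a constant multiple of $1+|w|$. So the angle between $T(p_t)$ and $T(q_t)$ tends to zero. By monotonicity, $\iota(p_t)$ stays in a compact ball about $\iota(u)$. Hence $\operatorname{dist}(p_t,q_t)\to0$. $\square$

### 5.2 The Cost of Progress along a Line

The adversary now alternates between two lines that cross at the target. On each line it keeps a point, the *anchor*, behind the algorithm. A monotone algorithm may not move away from the anchor, so it can approach the target only slowly, even if it has identified the target.

**Lemma 7.** *Let $\bar Q=\sup_KQ$. If $v\in K$ and $x\in\Omega$ satisfy $\langle v,x\rangle=0$, then*

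$$V\ge\frac{|v|^2|x|^2}{6\,\bar Q}.$$

*Proof.* We may assume $v,x\ne0$. Put $m=|v|$, $z=x/|x|$ and $\Lambda=\mathbb Rv$.

*The target.* Drive the algorithm to $\Lambda$ with a small accuracy $\tau$, and let $q_0$ be the landing point. Both $0$ and $v$ are still consistent. Let $p_\star$ be whichever of them is further from $q_0$ in the norm $|\cdot|$, and let $e$ be the unit vector pointing from $p_\star$ to the other. Then $q_0=p_\star+s_0e$ with $s_0\ge m/2$.

Choose $b>\max(s_0,m)$ such that $a=p_\star+be$ lies in $\mathbf M$. For $0\le s\le b$ let $r(s)=\operatorname{dist}(p_\star,p_\star+se)$, and let $s(r)$ be the inverse function. Put

$$R=r(b),\qquad\bar r=r(m/2)-3\tau.$$

We take $\tau$ small enough that $\bar r>\tau$ for either choice of $p_\star$. Below, $\epsilon>0$ tends to zero. Implied constants may depend on everything fixed so far, but not on $\epsilon$ or on the stage.

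*The stages.* Let $\Lambda'$ be the line through $p_\star$ with direction $e'=e+\epsilon z$. Let $a'$ be its point at distance $R$ from $p_\star$ in that direction. For small $\epsilon$ we have $a'\in\mathbf M$ and $\operatorname{dist}(a,a')=O(\epsilon)$. The instance

$$x'=\frac{x-\epsilon|x|e}{1+C\epsilon}$$

is orthogonal to $e'$. It lies in $\Omega$ once the constant $C$ is large enough that $-|x|e/C\in\Omega$.

Stage $j=1,2,\dots$ uses the line, instance and anchor $(\Lambda',x',a')$ if $j$ is odd, and $(\Lambda,x,a)$ if $j$ is even. It opens with its instance, labelled by $p_\star$. It then drives the algorithm to its line with accuracy $\epsilon^3$. Write $a_j$ for its anchor. Every solution set of the stage contains $a_j$ and $p_\star$.

The landing point $q_j$ has the form $p_\star+s_je'$ or $p_\star+s_je$. Let $r_j$ be its Riemannian distance from $p_\star$, taken with the sign of $s_j$, and let $r_0=r(s_0)$.

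*Loss in a stage.* Suppose that $j\ge1$ and $r_j\ge\tau$. Then $s_j$ is bounded below by a positive constant. We have $\langle e',x\rangle=\epsilon|x|$ and $\langle e,x'\rangle=-\epsilon|x|/(1+C\epsilon)$. So the opening example of stage $j+1$ costs

$$\lambda_j=(1+O(\epsilon))\,\epsilon^2|x|^2s_j^2.\tag{5}$$

Since $V$ is finite, there is a first $J\ge1$ with $r_J<\tau$.

*Progress in a stage.* For $j\ge1$, monotonicity with respect to $a_{j+1}$ gives

$$R-r_{j+1}\le\operatorname{dist}(q_{j+1},a_{j+1})\le\operatorname{dist}(q_j,a_{j+1})+2\epsilon^3.\tag{6}$$

For $j=0$ the same holds with $\tau+\epsilon^3$ in place of $2\epsilon^3$. In both cases $\operatorname{dist}(q_j,a_{j+1})\le|R-r_j|+O(\epsilon)$. In particular $r_1\ge r_0-2\tau>\bar r$.

Monotonicity with respect to $p_\star$ gives $r_j\le r_0+\tau+\epsilon^3\le R+2\tau$ for all $j$. So if $j\ge1$ and $r_j>R-\tau$, then (6) yields

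$$r_{j+1}\ge R-3\tau>\bar r.\tag{7}$$

Now let $j\ge1$ and $\tau\le r_j\le R-\tau$, and put $s=s(r_j)$. Then $s_j=s+O(\epsilon)$. Let $\phi$ be the $g$-angle between $e$ and $e'$ at $p_\star$. Since $\operatorname{sn}(R-r_j)$ is bounded away from zero, (3) gives

$$\operatorname{dist}(q_j,a_{j+1})=R-r_j+\frac{\phi^2}{2}\cdot\frac{\operatorname{sn}R\,\operatorname{sn}r_j}{\operatorname{sn}(R-r_j)}+O(\phi^4).$$

Lemma 4, applied to the points $p_\star$, $p_\star+se$ and $a$ of $\Lambda$, shows that

$$\phi^2=\epsilon^2Q(p_\star)+O(\epsilon^3),\qquad\frac{\operatorname{sn}R\,\operatorname{sn}r_j}{\operatorname{sn}(R-r_j)}=\frac{bs}{Q(p_\star)(b-s)}.$$

The factors $Q(p_\star)$ cancel, and (6) becomes

$$r_j-r_{j+1}\le(1+O(\epsilon))\,\frac{\epsilon^2}{2}\cdot\frac{bs}{b-s}.\tag{8}$$

*Summation.* Since $r_1>\bar r$ and $r_J<\tau$, the intervals $[r_{j+1},r_j]$ with $1\le j<J$ and $r_{j+1}<r_j$ cover $[\tau,\bar r]$. By (7), each interval that meets $[\tau,\bar r]$ has $\tau\le r_j\le R-\tau$. By (5) and (8), it has length $O(\epsilon^2)$ and satisfies

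$$\lambda_j\ge(1-O(\epsilon))\,f(r_j)\,(r_j-r_{j+1}),\qquad f(r)=2|x|^2s(r)\Bigl(1-\frac{s(r)}{b}\Bigr).$$

The function $f$ is continuous and non-negative on $[0,R]$. Summing over these intervals and letting $\epsilon\to0$ gives $V\ge\int_\tau^{\bar r}f(r)\,dr$.

The range of integration corresponds to part of the segment from $0$ to $v$, which lies in $K$. There $dr=ds/Q\ge ds/\bar Q$ by Lemma 4. Using $b\ge m$ and then letting $\tau\to0$, we obtain

$$V\ge\frac{2|x|^2}{\bar Q}\int_0^{m/2}s\Bigl(1-\frac sm\Bigr)ds=\frac{m^2|x|^2}{6\,\bar Q}.\qquad\square$$

### 5.3 Lower Bound for the Cumulative Loss

It remains to turn Lemma 7 into a preconditioner for the Widrow-Hoff algorithm.

**Theorem 8.** *Let $\mathbf M$, $K$ and $\Omega$ be as in Section 2. Let $\mathfrak A$ be locally convergent, and monotone for some smooth Riemannian metric on $\mathbf M$ or, if $d\ge3$, for some Finsler metric. Then*

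$$V(\mathfrak A,p_0)\ge\frac{W}{48}\quad\text{for every }p_0\in\mathbf M.$$

*The infimum of $V(\mathfrak A,p_0)$ over all such metrics, algorithms and starts lies between $W/48$ and $W$.*

*Proof.* The upper bound was shown in Section 3.1. For the lower bound we may assume that $V=V(\mathfrak A,p_0)$ is finite and, by Proposition 5, that the metric is Riemannian. By Lemma 2, Theorem 3 applies.

Fix $\mu>6$. Choose $o\in K$ at which $Q$ is so close to its supremum over $K$ that $6\bar Q<\mu$ in coordinates adapted to $o$. Put $\rho=\sup_{w\in K}|w|$, and choose $v\in K$ with $6\bar Q\rho^2\le\mu|v|^2$. Lemma 7 gives

$$|x|\le\sqrt{\mu V}/\rho\quad\text{for all }x\in\Omega\text{ with }\langle v,x\rangle=0.\tag{9}$$

Let $x_\ast$ maximise $\langle v,\cdot\rangle$ over $\Omega$. For any $x\in\Omega$, the ratio $\alpha=\langle v,x\rangle/\langle v,x_\ast\rangle$ lies in $[-1,1]$. Thus $(x-\alpha x_\ast)/2$ lies in $\Omega$ and is orthogonal to $v$. By (9),

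$$|\langle w,x\rangle|\le|\langle w,x_\ast\rangle|+2\sqrt{\mu V}\,|w|/\rho\quad\text{for all }w\in\mathbb R^d.$$

The first trial alone shows that $|\langle u-p_0,x\rangle|\le\sqrt V$ for all $u\in K$ and $x\in\Omega$. In particular $V>0$. Since $(a+b)^2\le4a^2+\frac43b^2$, the norm defined by

$$N(w)^2=4\langle w,x_\ast\rangle^2+\frac{16\mu V}{3\rho^2}\,|w|^2$$

is admissible. Applying the first-trial bound to $u\in K$ and to $o=0$ gives $|\langle u,x_\ast\rangle|\le2\sqrt V$. Hence

$$W\le\sup_{u\in K}N(u)^2\le\Bigl(16+\frac{16\mu}{3}\Bigr)V.$$

Letting $\mu\to6$ completes the proof. $\square$

## 6 Learning on the Simplex

We now turn to the two constraints named in [1]. In the *simplex problem*, $K$ consists of the positive probability vectors in $\mathbb R^n$ and $\|x\|_\infty\le1$. In the *matrix problem*, $K$ consists of the positive definite $n\times n$ matrices of trace one, the instances are symmetric matrices of spectral norm at most one, and $\langle p,x\rangle=\operatorname{tr}(px)$.

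We take $n\ge3$. The set $\mathbf M$ may be $K$ itself or a larger convex set, such as the positive cone or the whole space. From the uniform start, EG and matrix EG lose at most $2\ln n$ [3,4].

### 6.1 Linear Lower Bounds

**Corollary 9.** *In both problems, every algorithm covered by Theorem 8 has worst-case loss at least $(n-2)/48$ from every start.*

*Proof.* Let $e_1,\dots,e_n$ be the standard unit vectors, or the corresponding diagonal matrices. They lie in the closure of $K$. Fix an admissible $N$ and $c\in K$. For independent uniform signs $\sigma_i$, put

$$w=\sum_i\sigma_i(e_i-c),\qquad x=\sum_i\sigma_ie_i.$$

Then $x$ is a legal instance and $\mathbb E\langle w,x\rangle=n-1$. Since $N$ comes from an inner product,

$$(n-1)^2\le\mathbb E\,N(w)^2=\sum_iN(e_i-c)^2\le n\sup_{u\in K}N(u-c)^2.$$

So $W\ge(n-1)^2/n>n-2$, and Theorem 8 applies. $\square$

The sequences constructed in Lemma 7 are long. For the explicit update with the squared loss, $n$ trials suffice and monotonicity is not needed, provided that geodesics are straight. They are straight whenever some loss is strongly or convexly compatible with the metric for every example, in the sense of [1, Definition 2]. Indeed, all hyperplane sections are then totally geodesic, and a line is an intersection of hyperplanes. The averaging step below is the Hadamard argument of [3,5].

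**Proposition 10.** *In the simplex problem, let $n\ge4$ be a power of two and let $g$ have straight geodesics. Run (2) with $F_t=\mathcal L_t$, from any start and with any learning rates for which it is defined. Then some sequence of $n-2$ examples, consistent with a target in $K$, causes loss at least $(n-3)/2$.*

*Proof.* Use coordinates adapted to $p_0$, and put $\hat y=\langle p_t,x_t\rangle$. The gradient is normal to the hyperplane $\langle w,x_t\rangle=\hat y$. In $\mathbf M_\kappa$ this hyperplane has equation $\langle\xi,x_t+\hat y\beta\rangle=\hat yh$ and normal vector $(-\kappa\hat y,\ x_t+\hat y\beta)$. The geodesic step stays in the plane spanned by this normal and $\iota(p_t)$. Hence $p_{t+1}\in\operatorname{span}(p_t,x_t,\beta)$.

Return to the original coordinates. By induction, $p_t$ lies in a linear subspace $E_t\ni p_0$ of dimension at most $t+2$ that depends on the earlier instances but not on their labels.

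Run the algorithm in parallel for the targets $u_i=(1-\epsilon)e_i+\epsilon p_0$, using the same instances, and call the iterates $p_t^{(i)}$. The squared Euclidean distance from $e_i$ to $E_t$ has mean $1-\dim E_t/n$ over $i$. Also, the mean of $\langle w,x\rangle^2$ over the rows $x$ of a Hadamard matrix is $\|w\|_2^2$. We can therefore choose a row $x_t$ with

$$\frac1n\sum_i\langle p_t^{(i)}-u_i,x_t\rangle^2\ge(1-\epsilon)^2\,\frac{n-t-2}{n}.$$

The right sides for $0\le t\le n-3$ sum to $(1-\epsilon)^2\bigl(\frac{n-3}{2}+\frac1n\bigr)$. For small $\epsilon$, some target gives the claimed loss. $\square$

### 6.2 A Geodesic Update with Logarithmic Loss

The update rule of [1] does succeed on the simplex if progress is measured differently. Let $\mathbf M=K$, with the Fisher metric scaled so that $p\mapsto\sqrt p$ is an isometry into the unit sphere. Thus $\cos\operatorname{dist}(p,q)=\sum_i\sqrt{p_iq_i}$. Write $D(u,p)=\sum_iu_i\ln(u_i/p_i)$ for the relative entropy.

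Amid and Warmuth [15] obtained EG-type bounds for ordinary gradient steps on square-root parameters. Identity (10) below is the one behind the Le Cam-Birgé tests between convex hypotheses, *cf.* [16].

**Proposition 11.** *In the simplex problem with this metric, run (2) with $F_t(p)=\operatorname{dist}(p,S_t)^2$ and $0<\eta\le1/2$. On every sequence consistent with $p_\star\in K$,*

$$\sum_t\mathcal L_t(p_t)\le\frac2\eta\,D(p_\star,p_0).$$

*For $\eta=1/2$ and the uniform start, this is at most $4\ln n$.*

*Proof.* Write $p=p_t$, $u=p_\star$ and $k=2\eta$. The strictly concave function $q\mapsto\sum_i\sqrt{p_iq_i}$ has a unique maximiser $q$ on the closure of $S_t$. This maximiser is positive, because $u$ is positive and the square root has infinite slope at zero. It depends smoothly on $p$, so $\operatorname{grad}F_t(p)=-2\operatorname{Exp}_p^{-1}q$.

Put $\delta=\operatorname{dist}(p,q)$. If $\delta=0$ there is no loss and no movement, so assume $\delta>0$. Stationarity at $q$ in the direction $u-q$ gives

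$$\sum_iu_i\sqrt{p_i/q_i}=\sum_i\sqrt{p_iq_i}=\cos\delta.\tag{10}$$

By concavity of the sine and the inequality of arithmetic and geometric means, we have componentwise

$$\sqrt{p_{t+1}}=\frac{\sin((1-k)\delta)}{\sin\delta}\sqrt p+\frac{\sin k\delta}{\sin\delta}\sqrt q\ \ge\ (1-k)\sqrt p+k\sqrt q\ \ge\ \sqrt{p^{1-k}q^k}.$$

Together with Jensen's inequality and (10), this yields

$$D(u,p_t)-D(u,p_{t+1})\ge k\sum_iu_i\ln\frac{q_i}{p_i}\ge-2k\ln\cos\delta\ge k\sin^2\delta.$$

On the other hand,

$$\sqrt{\mathcal L_t(p)}\le\|p-q\|_1\le\|\sqrt p-\sqrt q\|_2\,\|\sqrt p+\sqrt q\|_2=2\sin\delta.$$

So the relative entropy falls by at least $\frac\eta2\mathcal L_t(p_t)$ in each trial. Summing over $t$ completes the proof. $\square$

By Corollary 9, for large $n$ this algorithm is not monotone for any smooth Riemannian or Finsler metric.

## 7 Conclusion

The proposal of [1] has two parts, and for linear regression they fare differently. Geodesic updates can match EG on the simplex to within a factor of two in the noise-free bound. A trial-by-trial analysis of the form (1) applies only to algorithms whose worst-case loss is at least a fixed fraction of the best Widrow-Hoff bound. This holds for every smooth metric and every bounded convex target set, and it bounds the loss actually incurred.

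The lower bound requires monotonicity towards the whole current solution set, and it uses the convexity of the input space. It does not exclude a final bound that is expressed through a Riemannian distance but proved by other means. We have not optimised the constant 48, and we do not know whether curvature can ever give a strict improvement over the best flat metric.
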